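# ON THE GROWTH OF MAXIMIZING SEQUENCES IN FENCHEL DUALS OF PARABOLIC CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

The $L_2$ Fenchel dual of a state-constrained parabolic control problem need not have a solution. We determine the worst-case orders of the smallest duality gap and the smallest control error attainable by dual controls of norm at most $R$. The state bound is positive, and either Hölder continuous of non-integer order $s$ or smooth. For two or more space variables the orders improve up to $s=2$, and a $C^\infty$ example shows that at most a logarithmic factor can be gained afterwards. For one space variable there are four regimes, and in three of them the control error and the square root of the gap have different orders. The one-dimensional upper estimates for $s>2$ are proved for the heat operator, with the constraint inactive at the terminal time.

## 0. INTRODUCTION

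Outrata and Jarušek [10] proposed to solve state-constrained control problems through an unconstrained Fenchel dual posed in $L_2$. For a parabolic system they proved that the adjoint states of every maximizing sequence converge weakly to the Kuhn–Tucker vector of a second dual problem ([10], Prop. 4.1). They also bounded the control error by $\sqrt{2\rho}$, where $\rho$ is the duality gap ([10], (3.18) and the end of Sec. 4). No rate is given there.

If the dual has no solution, its maximizing sequences are unbounded, so accuracy must be paid for by the size of the dual control. We ask how small the gap $\rho(R)$ and the control error $E(R)$ can be for dual controls of norm at most $R$. A lower bound for these functions applies to every method which produces dual controls.

The closest rates known to us are those of Hintermüller, Schiela and Wollner [7] for penalty methods and of Chizat [4] for gradient methods on measures. The latter also gives lower bounds in its own setting. Both use the finite mass of the multiplier and arrive at exponents $s/(s+d)$, where in the parabolic case $d=n+2$. We show that for $s<2$ and $s+n>2$ the correct exponent is $s/4$.

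Under compatibility assumptions on the bound, improved regularity of multipliers was proved in [3] for elliptic systems and in [5] for parabolic ones. Our upper estimate for $n\ge2$, $s>2$ has the order which [5] suggests. The use of differences in Sec. 3 goes back to Frehse [6]. The shrinking circles of Sec. 5 were suggested by radial examples for the plate obstacle problem, cf. [2]. To our knowledge, the examples below and the one-dimensional exponents for $s>2$ are new.

*Notation.* $\Omega\subset\mathbb R^n$ is a bounded smooth domain containing $0$, and $Q=(0,1)\times\Omega$. Unmarked norms and products are those of $L_2$, $|M|$ is the Lebesgue measure of $M$, and $\mathcal F$ is the Fourier transform in $(t,x)$, with dual variables $(\omega,\xi)$. Balls $B_r(z)$ and $h$-neighbourhoods $S_h$ of a set $S$ refer to the distance $\max\{|t-t'|^{1/2},|x-x'|\}$. For non-integer $s>0$, $\mathcal C^s$ is the Hölder class of order $s$ in $x$ and $s/2$ in $t$. Its elements are the restrictions of sums $\sum_{j\ge0}a_j$ with

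$$\|\partial_t^k\partial_x^l a_j\|_\infty\le C_{kl}\,2^{j(2k+|l|-s)}.\tag{0.1}$$

We put $\mathcal C^\infty=C^\infty(\bar Q)$. Positive constants $c,C$ may depend on the data, but not on $R$ or the approximation parameters.

## 1. THE PROBLEM POSED

Let $A=\sum\partial_i a_{ij}\partial_j$ and $H=\partial_t-A$. Let $Y$ consist of the functions $y$ with $y,y_t,D_x^2y\in L_2(Q)$ which vanish for $t=0$ and on the lateral boundary. Problem (4.5) of [10] reads

$$(\mathscr P)\qquad J(y)=\tfrac12\|Hy\|^2+\tfrac\varepsilon2\|y\|^2+\tfrac\eta2\|y(1)-\tilde x\|^2\to\inf\quad\text{subj. to}\quad y\in Y,\ y\le a .$$

We assume that

(i) the matrix $(a_{ij})$ is symmetric and uniformly elliptic, with $a_{ij}\in W^1_\infty(Q)$;

(ii) $\varepsilon,\eta>0$, $\tilde x\in L_2(\Omega)$ and $\tilde x\le a(1,\cdot)$;

(iii) $a\in C(\bar Q)$ and $\min a>0$.

These are the assumptions of [10], except that $a$ is allowed to vanish there. The operator $H$ is an isomorphism of $Y$ onto $L_2(Q)$, cf. [9]. Let $\hat y$ be the solution of $(\mathscr P)$, and put

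$$\hat u=H\hat y,\qquad w=a-\hat y,\qquad \mu=-J'(\hat y)\in Y^* .$$

Optimality means that

$$\langle\mu,y-\hat y\rangle\le0\quad\text{for all } y\in Y,\ y\le a.\tag{1.1}$$

We equip $Y^*$ with the norm $\|\cdot\|_*$ dual to $\|Hy\|$.

For $p=(p_1,p_2)\in L_2(Q)\times L_2(\Omega)$ let $v(p)$ be the adjoint state, defined by

$$\langle v(p),Hy\rangle=\langle p_1,y\rangle+\langle p_2,y(1)\rangle,\qquad y\in Y .$$

Thus $-v_t-Av=p_1$ and $v(1)=p_2$. Let $J_2(y)=\frac\varepsilon2\|y\|^2$ for $y\le a$ and $J_3(y)=\frac\eta2\|y-\tilde x\|^2$ for $y\le a(1,\cdot)$, both being $+\infty$ otherwise. The $L_2$ dual of [10], written as a minimization, is

$$(\mathscr D')\qquad \Xi(p)=\tfrac12\|v(p)\|^2+J_2^*(-p_1)+J_3^*(-p_2)\to\inf .$$

The approximate control belonging to $p$ is $v(p)$. The gap $\Gamma(p)=\Xi(p)+J(\hat y)$ splits into three nonnegative terms:

$$\begin{aligned}\Gamma(p)=\tfrac12\|v(p)-\hat u\|^2&+\big[J_2^*(-p_1)+J_2(\hat y)+\langle p_1,\hat y\rangle\big]\\&+\big[J_3^*(-p_2)+J_3(\hat y(1))+\langle p_2,\hat y(1)\rangle\big].\end{aligned}\tag{1.2}$$

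We study

$$E(R)=\inf_{\|p\|\le R}\|v(p)-\hat u\|,\qquad \rho(R)=\inf_{\|p\|\le R}\Gamma(p).$$

By (1.2), $E(R)\le\sqrt{2\rho(R)}$. Throughout, $s\in(0,\infty]$ is not an integer. We define $\alpha,\beta$ and $\theta=\beta/(1+\beta)$ by the following table.

| Case | $n$ | $s$ | $\alpha$ | $\beta$ | $\theta$ |
|---|---|---|---|---|---|
| I | $\ge2$ | $s<2$ | $s/(4-s)$ | $s/(4-s)$ | $s/4$ |
| II | $\ge2$ | $s>2$ | $1$ | $1$ | $1/2$ |
| III | $1$ | $s<1$ | $1/3$ | $s/3$ | $s/(s+3)$ |
| IV | $1$ | $1<s<2$ | $s/(4-s)$ | $s/(4-s)$ | $s/4$ |
| V | $1$ | $2<s<3$ | $s/(4-s)$ | $2s/(6-s)$ | $2s/(6+s)$ |
| VI | $1$ | $s>3$ | $3$ | $2$ | $2/3$ |

The upper estimates in Cases V and VI need a further assumption:

(iv) $A=\Delta$, and $\hat y(1,\cdot)<a(1,\cdot)$ on $\bar\Omega$.

**Proposition 1.1.** Let (i)–(iii) hold and $a\in\mathcal C^s$. In Cases V and VI assume also (iv). Then, for all large $R$,

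$$E(R)\le CR^{-\alpha},\qquad \rho(R)\le CR^{-2\beta}.$$

Put $\ell(R)=(\log R)^{-3}$ in Case II and $\ell(R)=1$ otherwise.

**Proposition 1.2.** Let $\Omega,\varepsilon,\eta,s$ be given and $A=\Delta$. There are a smooth $\tilde x$ and a bound $a\in\mathcal C^s$, satisfying (ii)–(iv), such that for all large $R$

$$E(R)\ge c\,\ell(R)R^{-\alpha},\qquad \rho(R)\ge c\,\ell(R)^2R^{-2\beta}.$$

In Cases II and VI the bound is of class $C^\infty$.

**Proposition 1.3.** Let $\Omega,\varepsilon,\eta$ be given and $A=\Delta$. For every positive function $\pi(R)$ decreasing to zero there are data satisfying (ii)–(iv) with $\rho(R)\ge\pi(R)$ for all large $R$. Nevertheless, for $n=1$ assumptions (i)–(iii) alone imply $E(R)\le CR^{-1/3}$ for large $R$.

All proofs start from the following lemma.

**Lemma 1.1.** (a) Let $0\le\lambda\in L_2(Q)$ and $p^\lambda=(-\varepsilon\hat y-\lambda,\ \eta(\tilde x-\hat y(1)))$. Then $\|p^\lambda\|\le\|\lambda\|+C$,

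$$\langle v(p^\lambda)-\hat u,Hy\rangle=\langle\mu-\lambda,y\rangle\quad(y\in Y),\tag{1.3}$$

$$\Gamma(p^\lambda)\le\Gamma_0(\lambda):=\tfrac12\|\mu-\lambda\|_*^2+\langle\lambda,w\rangle .$$

(b) If $R\ge\varepsilon\|\hat y\|$ and $0\le\varphi\in C_c^\infty(Q)$, then

$$E(R)\|H\varphi\|\ge\langle\mu,\varphi\rangle-2R\|\varphi\|,\tag{1.4}$$

$$\rho(R)\ge\langle\mu,\varphi\rangle-\tfrac12\|H\varphi\|^2-\tfrac\varepsilon2\|\varphi\|^2-2R\|(\varphi-w)_+\|.\tag{1.5}$$

*Proof.* Relation (1.3) follows from the definitions, and gives $\|v(p^\lambda)-\hat u\|=\|\mu-\lambda\|_*$. For $p=p^\lambda$ the second bracket in (1.2) vanishes. The first one equals

$$\sup_{y\le a}\big[\langle\lambda,y-\hat y\rangle-\tfrac\varepsilon2\|y-\hat y\|^2\big]\le\langle\lambda,w\rangle .$$

For (b), let $\|p\|\le R$ and $q=p_1+\varepsilon\hat y$, so that $\|q\|\le2R$. We have

$$\langle v(p)-\hat u,H\varphi\rangle=\langle\mu,\varphi\rangle+\langle q,\varphi\rangle,$$

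which implies (1.4). The first term in (1.2) is at least this quantity minus $\frac12\|H\varphi\|^2$. Testing $J_2^*$ with $\hat y+\min\{\varphi,w\}$ shows that the first bracket is at least $-\langle q,\min\{\varphi,w\}\rangle-\frac\varepsilon2\|\varphi\|^2$. The sum of these bounds gives (1.5). □

## 2. APPROXIMATION OF THE MULTIPLIER BY THE RESOLVENT

For $0<\tau\le1$ let $\mathcal R_\tau=(I+\tau H)^{-1}:L_2(Q)\to Y$. This operator preserves nonnegativity by the weak maximum principle. Since $\langle Hy,y\rangle\ge0$ on $Y$, we have $\|\mathcal R_\tau\varphi\|\le\|\varphi\|$, and hence $\|H\mathcal R_\tau\varphi\|\le2\|\varphi\|/\tau$.

Define $\lambda_\tau\in L_2(Q)$ by $\langle\lambda_\tau,\varphi\rangle=\langle\mu,\mathcal R_\tau\varphi\rangle$. Taking $y=\hat y-\mathcal R_\tau\varphi$ with $\varphi\ge0$ in (1.1), we see that $\lambda_\tau\ge0$. Moreover,

$$\langle\mu-\lambda_\tau,y\rangle=\tau\langle\lambda_\tau,Hy\rangle\quad(y\in Y),\qquad\text{so}\qquad\|\mu-\lambda_\tau\|_*=\tau\|\lambda_\tau\|.\tag{2.1}$$

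**Lemma 2.1.** Let (i)–(iii) hold, $a\in\mathcal C^s$ and $\sigma=\min\{s,2\}$. Then

$$\langle\lambda_\tau,w\rangle+\tau^2\|\lambda_\tau\|^2\le C\tau^{\sigma/2}.$$

*Proof.* Write $\lambda=\lambda_\tau$, $g=v(p^0)$ and $z=v((\lambda,0))$. By (1.3) and (2.1), $\hat u=g-z-\tau\lambda$. Applying (2.1) to $y=\hat y$, we get

$$\langle\lambda,w\rangle+\tau^2\|\lambda\|^2=\langle\mu,\mathcal R_\tau a-\hat y\rangle+\tau\langle\lambda,g-z\rangle.\tag{2.2}$$

We have $\lambda=-z_t-Az$ and $z(1)=0$. The fixed function $g$ lies in $L_2(0,1;H_0^1)$, and $g_t\in L_2(0,1;H^{-1})$. Integration by parts gives

$$\langle\lambda,z\rangle\ge c\big(\|z(0)\|^2+\|\nabla z\|^2\big),\qquad \langle\lambda,g\rangle\le C\big(\|z(0)\|+\|\nabla z\|\big).$$

Thus the last term of (2.2) is at most $C\tau$.

Put $h=\sqrt\tau$. There is a function $a_h$ with $|a-a_h|\le Ch^\sigma$ and $|Ha_h|\le Ch^{\sigma-2}$. For $s>2$ take $a_h=a$, and for $s<2$ sum the terms in (0.1) with $2^j\le1/h$. If $C_1$ is large, $b=a_h+C_1h^\sigma$ is positive and $(I+\tau H)b\ge a$. The maximum principle and (iii) yield

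$$\mathcal R_\tau a\le b\le(1+Ch^\sigma)a .$$

Hence $(1+Ch^\sigma)^{-1}\mathcal R_\tau a$ is feasible. By (1.1), the first term on the right of (2.2) is at most $Ch^\sigma\langle\mu,\hat y\rangle$. □

*Proof of Prop. 1.1 in Cases I–IV.* By Lemma 2.1 and (2.1),

$$\Gamma_0(\lambda_\tau)\le C\tau^{\sigma/2},\qquad\|\lambda_\tau\|\le C\tau^{(\sigma-4)/4}.$$

Choosing $\tau$ as a large multiple of $R^{-4/(4-\sigma)}$ settles Cases I, II and IV.

Let now $n=1$. For $y\in Y$ we have

$$\|y(t)\|^2\le2\|y\|\|y_t\|,\qquad \|y_x(t)\|^2\le2\|y_t\|\|y_{xx}\|,\qquad |y(t,x)|^2\le2\|y(t)\|\|y_x(t)\| .$$

Therefore $Y\subset C(\bar Q)$ and $\|y\|_\infty\le C\|y\|^{1/4}\|Hy\|^{3/4}$. Since $y\min a/\|y\|_\infty$ is feasible, (1.1) gives $\langle\mu,y\rangle\le C\|y\|_\infty$. With $y=\mathcal R_\tau\varphi$ we obtain $\|\lambda_\tau\|\le C\tau^{-3/4}$.

Choose $\tau$ as a large multiple of $R^{-4/3}$. Then (2.1) gives $E(R)\le CR^{-1/3}$ without any Hölder assumption, which is the last assertion of Prop. 1.3. For $s<1$, Lemma 2.1 gives $\Gamma_0(\lambda_\tau)\le CR^{-2s/3}$. □

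## 3. THE CASE OF ONE SPACE VARIABLE

In Secs. 3–5 we have $A=\Delta$. We first collect some facts, valid for every $n$, about the operator

$$L=H^*H+\varepsilon=-\partial_t^2+\Delta^2+\varepsilon .$$

Its symbol is $P=\omega^2+|\xi|^4+\varepsilon$. Let $G=\mathcal F^{-1}(1/P)$. A smooth nonnegative partition of unity into parabolic dyadic shells gives

$$G=\sum_{j\ge0}G_j,\qquad G_j(t,x)=2^{j(n-2)}g_j(4^jt,2^jx),\tag{3.1}$$

where the $g_j$ form a bounded set in the Schwartz space. Hence $G$ is smooth off the origin, and near the origin each derivative of $G$ is bounded by a negative power of $|(t,x)|$. In particular, $L$ is hypoelliptic.

*Proof of Prop. 1.1 in Cases V and VI.* We may suppose that $s<4$. Put $\sigma=\min\{s,3\}$.

**Step 1: a basic inequality.** The state $\hat y$ is continuous. By (iii) and (iv), the set $\{w=0\}$ is a compact subset of $Q$. By (1.1), $\mu$ is nonnegative and annihilates functions vanishing near this set. Thus $\mu$ is a finite nonnegative measure with compact support $S\subset\{w=0\}$.

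Since $n=1$, the function $1/P$ is integrable and $U=G*\mu$ is continuous. As $L(\hat y+U)=0$ in $Q$, we have $w=U+b$, where $b$ is of class $\mathcal C^s$ near $S$. Introduce the finite measure

$$d\mathfrak m=(2\pi)^{-2}|\mathcal F\mu|^2P^{-1}\,d\omega\,d\xi .$$

Fix an even probability density $\phi_0\in C_c^\infty(\mathbb R)$. For small $T,h$ put

$$\phi(t,x)=(Th)^{-1}\phi_0(t/T)\phi_0(x/h),\qquad\lambda=\phi*\mu\ge0 .$$

Since $\langle\mu,w\rangle=0$, we have $\langle\lambda,w\rangle=\langle\mu,\phi*w-w\rangle$. Therefore

$$\langle\lambda,w\rangle+\int(1-\mathcal F\phi)\,d\mathfrak m=\langle\mu,\phi*b-b\rangle\le C(T^{s/2}+h^2).\tag{3.2}$$

Both terms on the left are nonnegative. Letting $h\to0$ and using $1-\mathcal F\phi_0(r)\ge c\min\{1,r^2\}$, we obtain

$$\int\min\{1,T^2\omega^2\}\,d\mathfrak m\le CT^{s/2}.\tag{3.3}$$

Let $\chi\in C_c^\infty(Q)$ equal one near $S$. For $y\in Y$ we have $\int P|\mathcal F(\chi y)|^2\le C\|Hy\|^2$, so that

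$$\|\mu-\lambda\|_*^2\le C\int(1-\mathcal F\phi)^2\,d\mathfrak m.\tag{3.4}$$

**Step 2: from time regularity to space regularity.** Put

$$\begin{aligned}N(T,h)&=\int e^{-T^2\omega^2-h^2\xi^2}|\mathcal F\mu|^2\,d\omega\,d\xi\\&=\frac{\pi}{Th}\iint e^{-\frac{(t-t')^2}{4T^2}-\frac{(x-x')^2}{4h^2}}\,d\mu\,d\mu .\end{aligned}$$

Because $\mu\ge0$, the second expression shows that $\|\lambda\|^2\le CN(T,h)$. It also shows that $hN(T,h)$ is nondecreasing in $h$. For $h\le1$,

$$\big(e^{-h^4\omega^2}-e^{-16h^4\omega^2}\big)e^{-h^2\xi^2}h^4P\le C\min\{1,h^4\omega^2\}.$$

By (3.3) with $T=h^2$, it follows that $N(h^2,h)\le N(4h^2,h)+Ch^{s-4}$. Consequently, the function $F(h)=hN(h^2,h)$ satisfies

$$F(h)\le hN(4h^2,h)+Ch^{s-3}\le F(2h)+Ch^{s-3}.$$

Since $s\ne3$, iteration gives $F(h)\le Ch^{\sigma-3}$. Using the monotonicity once more, we get

$$N(T,h)\le h^{-1}F(\sqrt T)\le Ch^{-1}T^{(\sigma-3)/2}\qquad\text{for } T\ge h^2.\tag{3.5}$$

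**Step 3: the control error.** Take $T=h^2$, so that $\|\lambda\|^2\le Ch^{\sigma-4}$. Let $r=\max\{|\omega|^{1/2},|\xi|\}$. By (3.5),

$$\mathfrak m\{2^j\le r<2^{j+1}\}\le C2^{-4j}N(4^{-j},2^{-j})\le C2^{-j\sigma}.$$

Also $(1-\mathcal F\phi)^2\le C\min\{1,h^4r^4\}$. Summing over the shells in (3.4) and using $\sigma<4$, we get $\|\mu-\lambda\|_*^2\le Ch^\sigma$. Hence $E(R)\le CR^{-\sigma/(4-\sigma)}$.

**Step 4: the gap.** Take $T=h^{4/\sigma}\ge h^2$. Since $0\le1-\mathcal F\phi\le2$, relations (3.2) and (3.4) give $\Gamma_0(\lambda)\le Ch^2$. By (3.5), $\|\lambda\|^2\le Ch^{1-6/\sigma}$. Hence $\rho(R)\le CR^{-4\sigma/(6-\sigma)}$. □

**Remark.** In all six cases we have found, for each large $R$, a function $\lambda\ge0$ with

$$\|\lambda\|\le R,\qquad\Gamma_0(\lambda)\le CR^{-2\beta}.\tag{3.6}$$

## 4. EXAMPLES WITH A PRESCRIBED MULTIPLIER

The first lemma turns a local construction into data of $(\mathscr P)$.

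**Lemma 4.1.** Let $m\ne0$ be a nonnegative measure with compact support $S\subset Q$. Let $\Phi\in Y$ be continuous and compactly supported in $Q$, with $f=L\Phi-m\in C_c^\infty(Q)$. Let $\psi$ be continuous near $S$, with $\psi\le\Phi$ near $S$ and $\psi=\Phi$ on $S$.

Then there are $\kappa>0$, a smooth $\tilde x$ and a bound $a$, satisfying (ii)–(iv), such that $\mu=\kappa m$ and $w=\kappa(\Phi-\psi)$ near $S$. If $\psi$ is of class $\mathcal C^s$ near $S$, then $a\in\mathcal C^s$.

*Proof.* Let $\tilde x$ be a positive first Dirichlet eigenfunction of $\Omega$. Separation of variables shows that the unconstrained minimizer of $J$ is $y^0=c_1\sinh(c_2t)\tilde x(x)$ with $c_1,c_2>0$. It is positive in $Q$.

Let $B=J''$, and define $Z\in Y$ by $B(Z,\varphi)=\langle f,\varphi\rangle$ for all $\varphi\in Y$. By hypoellipticity, $Z$ is smooth in $Q$. The form $B$ is diagonal in the Dirichlet eigenbasis, so $\Delta^kZ\in Y$ solves the same problem with $\Delta^kf$, for every $k$. Hence $Z\in C(\bar Q)$.

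Choose $\chi\in C_c^\infty(Q)$ with $0\le\chi\le1$, equal to one near $S$ and supported where $\psi\le\Phi$. Put

$$\bar y=y^0+\kappa(Z-\Phi),\qquad a=\chi\,\big(y^0+\kappa(Z-\psi)\big)+(1-\chi)M,$$

where $M>\max\{\max\bar y,\max\tilde x\}$. For small $\kappa$, the bound $a$ is positive and has the asserted regularity. Moreover $\bar y\le a$, with equality on $S$ and strict inequality at $t=1$.

For $\varphi\in Y$,

$$-J'(\bar y)\varphi=\kappa\big(B(\Phi,\varphi)-\langle f,\varphi\rangle\big)=\kappa\lim_{\delta\to0}\int\varphi^\delta\,dm,$$

where $\varphi^\delta$ are mollifications of $\varphi$. If $y$ is feasible, then $\varphi=y-\bar y\le a-\bar y$. The right side is continuous and vanishes on $S$, so the limit is nonpositive. Thus $\bar y=\hat y$. □

**Lemma 4.2.** For such data and $R\ge\varepsilon\|\hat y\|$ the following holds.

(a) Let $S'\subset S$ be compact and $h$ small. If $\mu(S')\ge\bar m$, $|S'_h|\le V$ and $4R\sqrt V\le\bar m$, then

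$$E(R)\ge c\,\bar m\,h^2V^{-1/2}.$$

(b) Let $O$ be a neighbourhood of $S$. There is $c>0$ such that $\rho(R)\ge c\delta$ whenever $0<\delta\le c$ and $R^2|O\cap\{w<\delta\}|\le c$.

*Proof.* For (a), apply (1.4) to a function $0\le\varphi\le1$ which equals one on $S'$, is supported in $S'_h$ and satisfies $|H\varphi|\le Ch^{-2}$.

For (b), fix a cut-off function $0\le\chi\le1$ supported in $O$ and equal to one on $S$. Then (1.5) with $\varphi=\delta\chi$ gives

$$\rho(R)\ge\delta\mu(S)-C\delta^2-2R\delta\,|O\cap\{w<\delta\}|^{1/2}.\qquad\square$$

*Proof of Prop. 1.2 except in Case II.* For $0<d<1$ let $\nu_d$ be the natural probability measure on a self-similar Cantor set of dimension $d$. Intervals of length $r$ have mass at most $Cr^d$, and the Euclidean $r$-neighbourhood of the set has length at most $Cr^{1-d}$. We place these sets so that the following measures have compact support in $Q$.

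| Case | $m$ | $\sigma$ |
|---|---|---|
| I | $\delta_{1/2}\otimes\nu_d^{\otimes n}$, where $nd=n-2+s$ | $s$ |
| III | $\delta_{1/2}\otimes\delta_0$ | $1$ |
| IV, V | $\nu_d\otimes\delta_0$, where $2d=s-1$ | $s$ |
| VI | $\chi(t)\,dt\otimes\delta_0$, where $0\le\chi\in C_c^\infty(0,1)$, $\chi\not\equiv0$ | $3$ |

In every case

$$m(B_r(z))\le Cr^{n-2+\sigma},\qquad |S_h|\le Ch^{4-\sigma}.\tag{4.1}$$

By (3.1) and the first inequality, the functions $G_j*m$ satisfy (0.1) with $\sigma$ in place of $s$. Hence $U=G*m$ is continuous, and $U\in\mathcal C^s$ in Cases I, III, IV and V. Further,

$$\int P|\mathcal FU|^2=(2\pi)^{n+1}\sum_j\int G_j*m\,dm<\infty,$$

so $U,U_t,D_x^2U\in L_2$. Since $U$ is smooth off $S$, its product $\Phi$ with a cut-off function equal to one near $S$ is admissible in Lemma 4.1.

It remains to choose $\psi$. Whatever admissible choice is made, (4.1) and Lemma 4.2(a) with $h=cR^{-2/(4-\sigma)}$ give

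$$E(R)\ge ch^{\sigma/2}\ge cR^{-\sigma/(4-\sigma)}=cR^{-\alpha}.$$

In Cases I and IV take $\psi=U$. There $\alpha=\beta$, and the bound for $\rho$ follows from $\rho\ge E^2/2$.

In the other cases we arrange that $|O\cap\{w<\delta\}|\le C\delta^{1/\beta}$. Lemma 4.2(b) then yields $\rho(R)\ge cR^{-2\beta}$.

*Case III.* Take $\psi=U-|t-\frac12|^{s/2}-|x|^s$. The sublevel set has measure at most $C\delta^{3/s}$.

*Case V.* Let $D(t)$ be the regularized distance to the Cantor set ([11], Ch. VI). It is comparable to the distance, and off the set $|D'|\le C$ and $|D''|\le C/D$. Therefore $D^{s/2}$ is Hölder of order $s/2\in(1,2)$. Take $\psi=U-x^2-D(t)^{s/2}$. The sublevel set has measure at most

$$C\delta^{1/2}\,\delta^{2(1-d)/s}=C\delta^{(6-s)/(2s)}.$$

*Case VI.* Here $\mathcal FU=\mathcal F\chi(\omega)/P$. Thus all derivatives $\partial_t^k\partial_x^lU$ with $l\le2$ are bounded and continuous, and $U$ is even in $x$. For large $M$ the smooth function $\psi=U(t,0)-Mx^2$ satisfies $U-\psi\ge x^2$, with $U=\psi$ at $x=0$. The sublevel set has measure at most $C\delta^{1/2}$. □

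*Proof of the first assertion of Prop. 1.3.* Take $m$ and $\Phi$ from Case I or III with $s=\frac12$. Since $|S|=0$, there is a continuous function $h(R)$, strictly decreasing to zero, with $|S_{h(R)}|\le R^{-3}$. Choose a continuous increasing function $\vartheta$ with $\vartheta(0)=0$ and $\vartheta(h(R))\ge\pi(R)^{1/2}$ for large $R$. Put

$$\psi=U-\vartheta(\operatorname{dist}(\cdot,S)).$$

Lemma 4.2(b) applies with $\delta=\kappa\pi(R)^{1/2}$ for large $R$, and gives $\rho(R)\ge c\,\pi(R)^{1/2}\ge\pi(R)$. □

## 5. AN EXAMPLE WITH SMOOTH DATA

We now prove Prop. 1.2 in Case II. The multiplier will be carried by thin cylinders of codimension two. Their potentials are not smooth. However, they become convex in the squared distance from the axis after a quartic is added, and so they can be touched from below by smooth functions.

Write $x=(x',x'')$ with $x'\in\mathbb R^2$; the variable $x''$ is absent for $n=2$. Let $\Delta',\Delta''$ be the corresponding Laplacians. Fix $r>0$ with $\{|x|\le4r\}\subset\Omega$, and for $j\ge1$ put

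$$I_j=\Big(\tfrac12+\tfrac1{4(j+1)},\ \tfrac12+\tfrac1{4j}\Big),\qquad r_j=re^{-2^j}.$$

We call a sequence of functions *moderate* if, for each derivative, its supremum norms grow at most like a power of $j$.

Choose a moderate sequence of smooth functions $\chi_j(t,x'')\ge0$ with $\int\chi_j\ge cj^{-2}$. They are to be supported where $|x''|\le r$ and $t$ lies in the middle third of $I_j$. Let $o_j$ be the uniform probability measure on the circle $|x'|=r_j$, and put

$$m_j=2^{-j}\chi_j\otimes o_j,\qquad U_j=G*m_j .$$

**Lemma 5.1.** There are smooth functions $\psi_j\le U_j$, moderate on $Q$, with $\psi_j=U_j$ for $|x'|=r_j$. All derivatives of $U_j$ of order at most two are continuous and bounded by a power of $j$.

*Proof.* The usual estimate of the Bessel function gives $|\mathcal Fo_j(\xi')|\le C(1+r_j|\xi'|)^{-1/2}$. Moreover,

$$\int_{\mathbb R^2}\frac{d\xi'}{(1+|\xi'|)^2(1+r_j|\xi'|)^{1/2}}\le C2^j .$$

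Since $P\ge c(1+|\xi'|)^4$, Fourier inversion shows that

$$\partial_{x'}^{\,l}\partial_{(t,x'')}^{\,k}U_j\ \text{ is continuous and bounded by }C_kj^{N_k}\qquad(|l|\le2,\ k\text{ arbitrary}).\tag{5.1}$$

From $LU_j=m_j$ we obtain

$$\Delta'^2U_j=m_j+\big(\partial_t^2-2\Delta'\Delta''-\Delta''^2-\varepsilon\big)U_j\ge-M_j,$$

where $M_j=Cj^N$. By (5.1), this holds in the sense of distributions in $x'$ for every fixed $(t,x'')$.

Put $V_j=U_j+M_j|x'|^4/64$. This function is radial in $x'$, and $\Delta'^2V_j\ge0$. Hence $\Delta'V_j$ is a continuous radial subharmonic function of $x'$, and so it is nondecreasing in $|x'|$. Regard $V_j$ as a function of $q=|x'|^2$. By the divergence theorem,

$$\partial_qV_j=\frac1{4\pi q}\int_{|x'|^2<q}\Delta'V_j\,dx'.\tag{5.2}$$

These averages are nondecreasing in $q$. Thus $V_j$ is convex in $q$ and lies above its tangent at $q=r_j^2$. We may take

$$\psi_j=V_j\big|_{q=r_j^2}+\partial_qV_j\big|_{q=r_j^2}\,\big(|x'|^2-r_j^2\big)-M_j|x'|^4/64 .$$

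This is a polynomial in $x'$. By (5.1) and (5.2), its coefficients are moderate functions of $(t,x'')$. □

*Proof of Prop. 1.2 in Case II.* Choose a moderate sequence of cut-off functions $\zeta_j\ge0$, supported in $I_j\times\{|x|<4r\}$ and equal to one on the Euclidean $cj^{-2}$-neighbourhood of $\operatorname{supp}m_j$.

The function $f_j=L(\zeta_jU_j)-m_j$ vanishes on that neighbourhood. Outside it, the bounds for $G$ following (3.1) control every derivative of $U_j$ by a power of $j$. Hence the sequence $f_j$ is moderate. Put

$$m=\sum_j e^{-\sqrt j}m_j,\qquad\Phi=\sum_j e^{-\sqrt j}\zeta_jU_j,\qquad\psi=\sum_j e^{-\sqrt j}\zeta_j\psi_j .$$

Then $\Phi\in C_c^2(Q)$, while $\psi$ and $L\Phi-m$ belong to $C_c^\infty(Q)$. We have $\psi\le\Phi$. Since the intervals $I_j$ are disjoint, equality holds on each $\operatorname{supp}m_j$, and by continuity on $\operatorname{supp}m$. Lemma 4.1 provides $C^\infty$ data with $\mu=\kappa m$.

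For large $R$ choose $j$ with $2^{j-1}<2\log R\le2^j$, and let $S'=\operatorname{supp}m_j$. Then $r_j\le rR^{-2}$ and

$$\mu(S')\ge c\,e^{-\sqrt j}\,2^{-j}j^{-2}\ge\bar m:=(\log R)^{-5/4}.$$

Take $h=c'\bar m/R$ with a small fixed $c'$. For large $R$ we have $h\ge r_j$, so $|S'_h|\le Ch^2$. Lemma 4.2(a) gives

$$E(R)\ge c\,\bar m^2/R\ge R^{-1}(\log R)^{-3}.$$

The bound for $\rho$ follows from $\rho\ge E^2/2$. □

## 6. APPLICATION TO GRADIENT AND PENALTY METHODS

Since $J_2$ and $J_3$ are strongly convex, $\nabla\Xi$ has a Lipschitz constant $\Lambda$. We consider the gradient method

$$p_{k+1}=p_k-\Lambda^{-1}\nabla\Xi(p_k)$$

with an arbitrary starting point; here the subscript counts iterations. We also consider the minimizer $y_\gamma$ of

$$J_\gamma(y)=J(y)+\tfrac\gamma2\|(y-a)_+\|^2$$

over $Y$, and put $e(\gamma)=J(\hat y)-J_\gamma(y_\gamma)$. The comparison argument for the upper estimates is that of [8] and [4].

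**Proposition 6.1.** Under the assumptions of Prop. 1.1, for large $k$ and $\gamma$,

$$\Gamma(p_k)\le Ck^{-\theta},\qquad e(\gamma)\le C\gamma^{-\theta}.$$

For the data of Prop. 1.2,

$$\Gamma(p_k)\ge c\,\ell(k)^2k^{-\theta},\qquad e(\gamma)\ge c\,\ell(\gamma)^2\gamma^{-\theta}.$$

*Proof.* By Lemma 2.3 of [1], for every $q$,

$$\Xi(p_{k+1})+\tfrac\Lambda2\|p_{k+1}-q\|^2\le\Xi(q)+\tfrac\Lambda2\|p_k-q\|^2 .$$

The values $\Xi(p_k)$ do not increase. Summation therefore gives

$$\Gamma(p_k)+\frac{\Lambda}{2k}\|p_k-q\|^2\le\Gamma(q)+\frac\Lambda{2k}\|p_0-q\|^2 .$$

Choose $q$ by Prop. 1.1 with $R=k^{1/(2+2\beta)}$. Then $\Gamma(p_k)\le Ck^{-\theta}$ and $\|p_k\|\le CR$. The lower bound follows from $\Gamma(p_k)\ge\rho(CR)$.

For the penalty method, let $\lambda\ge0$ and $y\in Y$. We have

$$J(y)\ge J(\hat y)-\langle\mu,y-\hat y\rangle+\tfrac12\|H(y-\hat y)\|^2,$$

$$\tfrac\gamma2\|(y-a)_+\|^2\ge\langle\lambda,y-a\rangle-\|\lambda\|^2/(2\gamma).$$

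Adding these inequalities gives $e(\gamma)\le\Gamma_0(\lambda)+\|\lambda\|^2/(2\gamma)$. Now (3.6) with $R=\gamma^{1/(2+2\beta)}$ yields the upper bound.

Finally, put

$$\lambda=\gamma(y_\gamma-a)_+,\qquad p=\big(-\varepsilon y_\gamma-\lambda,\ \eta(\tilde x-y_\gamma(1))\big).$$

Optimality of $y_\gamma$ means that $v(p)=Hy_\gamma$. Estimating the conjugates as in Lemma 1.1(a), we obtain

$$-\Xi(p)\ge J(y_\gamma)+\langle\lambda,y_\gamma-a\rangle=J_\gamma(y_\gamma)+\|\lambda\|^2/(2\gamma).$$

Thus $\Gamma(p)+\|\lambda\|^2/(2\gamma)\le e(\gamma)$. The states $y_\gamma$ are bounded in $Y$, so $\|p\|\le CR$ and $e(\gamma)\ge\rho(CR)$. □

**Corollary.** In Cases I, II and IV the control errors of the two methods are $O(k^{-\theta/2})$ and $O(\gamma^{-\theta/2})$. For the data of Prop. 1.2 these orders are attained, up to the factor $\ell$.

Indeed, the errors lie between $E(CR)$ and the square root of twice the gap, and $\alpha=\beta$ in these cases.

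## CONCLUSION

Under the assumptions of [10], the gap of the $L_2$ dual can decrease arbitrarily slowly as a function of the norm of the dual control. For positive Hölder or smooth bounds, the table in Sec. 1 gives the best possible exponents, subject to (iv) in Cases V and VI. The estimate $E(R)\le\sqrt{2\rho(R)}$ gives the correct worst-case exponent of $E(R)$ for $n\ge2$. For $n=1$ it does so in Case IV, but not in Cases III, V and VI.

We have not determined the exact logarithmic factor in Case II, nor the exact control errors of the two methods of Sec. 6 in Cases III, V and VI. Upper estimates for bounds which vanish somewhere are also not treated.
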